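\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsfonts,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\aon}{\alpha_{\mathsf{on}}}
\newcommand{\aoff}{\alpha_{\mathsf{off}}}
\newcommand{\xr}{x_{\mathsf{ref}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\tp}{\mathsf{c}}
\newcommand{\osc}{\mathscr{W}}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\on}{\textsc{on}}
\newcommand{\off}{\textsc{off}}

\begin{document}
\title[Shadowing a randomly perturbed dc/dc converter]{A sharp horizon and a logarithmic lower bound for shadowing a randomly perturbed dc/dc converter in a chaotic regime}
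\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how long, and how accurately, a first-order {\sc dc}/{\sc dc} buck converter with white noise of size $\eps$ in its input voltage can be imitated by a noise-free trajectory whose initial current is chosen with hindsight. We work in an explicit range of input voltages, in which the map between successive {\sc off} durations has slope greater than two in modulus, so that there is no stable periodic orbit. For all but countably many initial currents, the best Skorokhod distance on $[0,\T_\eps]$ tends to zero in probability if and only if $\eps\T_\eps\to0$, and the current is then matched to within $\mathscr{O}(\eps\sqrt{\log(1/\eps)})$. Longer horizons behave very differently. If $\eps\T_\eps\to\infty$ and $\log\T_\eps\le\eps^{-\nu}$ for some $\nu<2$, then for almost every voltage in the range the smallest possible uniform error in the current is $(\log(1/\eps))^{-1+o(1)}$ with probability tending to one. For a dense set of voltages it stays bounded away from zero.
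\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}
A {\sc dc}/{\sc dc} converter regulates a current or a voltage by switching between circuit configurations, each described by an ordinary differential equation ({\sc ode}). Even when these equations are linear and scalar, the switching rule can produce complicated motion. As the input voltage of a current-controlled buck converter is lowered, for instance, periodic operation loses stability and gives way to chaos \cite{BKYY,HDJ92}.

Such conclusions are drawn from noise-free models, while the input of a real circuit fluctuates. One would therefore like to know over what length of time, and with what accuracy, a noisy waveform can be accounted for by the noise-free equations.

Pahlajani \cite{P} studied this question for a first-order buck converter whose input is perturbed by white noise of size $\eps$, so that the {\sc on} state obeys a stochastic differential equation ({\sc sde}). For parameters giving a stable periodic orbit, he proved a functional law of large numbers ({\sc flln}): the Skorokhod distance to that orbit tends to zero on horizons $\mathscr{O}(\eps^{-\nu})$, $\nu<2/3$. Later work on noisy hybrid systems includes expansions on fixed horizons for systems with impulses \cite{KP1,KP2}, and uniform-in-time bounds under fast periodic sampling \cite{DS}.

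Our interest is in how much of this {\sc flln} can survive without stability. In a chaotic regime, it is natural to let the deterministic trajectory start from an initial condition which depends on the noise. This is the {\it shadowing} problem. The closest earlier result is that of Coven, Kan and Yorke \cite{CKY}: tent maps have the shadowing property for almost every slope, and fail to have it for a dense set of slopes. Chen \cite{Chen} extended their criterion to more general maps, and \cite{BGS} shows that $\beta$-transformations lack the property. These statements are qualitative, and concern worst-case errors. Quantitative work has centred on power laws, such as the numerical square-root law of Hammel, Yorke and Grebogi \cite{HYG}, H\"older shadowing for diffeomorphisms \cite{Tik}, and polynomial shadowing times for random errors in linear skew products \cite{MT}.

In the present paper we take the model of \cite{P} in an explicit range of low input voltages (Assumption \ref{A:chaos}), and prove two lower bounds, each with a matching upper bound. First, for all but countably many initial currents, the {\sc flln} holds in the shadowing sense on $[0,\T_\eps]$ exactly when $\T_\eps=o(1/\eps)$. This includes every horizon treated in \cite{P}. Second, we ignore the position of the switch and ask only that the current be matched, on horizons with $1/\eps\ll\T_\eps\le\exp(\eps^{-\nu})$, $\nu<2$. For almost every voltage in the range this remains possible, but the optimal error, which was $\mathscr{O}(\eps\sqrt{\log(1/\eps)})$ before the time scale $1/\eps$, becomes $(\log(1/\eps))^{-1+o(1)}$. For a dense set of voltages the error does not tend to zero at all.

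The main novelty is the logarithmic law, which identifies the rate behind a dichotomy of Coven--Kan--Yorke type and shows that Brownian noise attains it. We know of no earlier result of this kind, either for converters or for interval maps. Several ingredients are borrowed. The idea that shadowing fails when an error carries an orbit beyond a critical value goes back to \cite{CKY,HYG}, and the idea of repairing the damage at a close return of the critical orbit is from \cite{CKY}. We also use the variation and covering arguments of \cite{LY,Liv}, the tangent approximation to passage times \cite{Fer,Dur}, and a time deformation like that of \cite{P}. Our estimates in the voltage are of the shrinking-target type studied in \cite{AP}; they are proved with parameter distortion bounds as in \cite{Sch} and a growth lemma in the style of \cite{CM}.

Section \ref{S:Problem} sets up the model and the questions. Section \ref{S:Main} states Theorems \ref{T:horizon} and \ref{T:log} and deduces them from a series of lemmas, which are proved in Section \ref{S:Proofs}.

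\section{Problem Description}\label{S:Problem}
We recall the model of \cite{P} in Sections \ref{SS:det} and \ref{SS:sto}, and reduce it to a recursion for the durations of its phases in Section \ref{SS:formulas}. Section \ref{SS:chaos} specifies the parameter range. The state is a pair $z=(x,y)\in\BR\times\{0,1\}$, where $x$ is the inductor current, and $y=1$ or $0$ according as the switch is \on\ or \off.

\subsection{Deterministic switching system}\label{SS:det}
Fix $\aon,\aoff,\xr>0$ and a (rescaled) input voltage $\beta>\aon\xr$. The current is continuous and satisfies
\begin{equation}\label{E:ode}
\frac{dx}{dt}=-\aon x+\beta\quad\text{if $y=1$},\qquad \frac{dx}{dt}=-\aoff x\quad\text{if $y=0$}.
\end{equation}
Put $s_0\triangleq0$. For $n\ge1$, let $t_n$ be the first time after $s_{n-1}$ at which $x=\xr$, and let $s_n\triangleq\lfloor t_n\rfloor+1$ be the next clock instant. The switch is \on\ in $[s_{n-1},t_n)$ and \off\ in $[t_n,s_n)$. We call $[s_{n-1},s_n)$ the $n$-th {\it cycle}. For $a\in(0,\xr)$, let $z^a=(x^a,y^a)$ be the solution starting from $(a,1)$.

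At an integer time the switch is \on\ if $x<\xr$ and \off\ if $x=\xr$. Hence the current at such a time determines the future.

\subsection{Random perturbations}\label{SS:sto}
Let $W$ be a standard Brownian motion, and fix $x_0\in(0,\xr)$. The process $Z^\eps=(X^\eps,Y^\eps)$ starts from $(x_0,1)$ and follows the same rules, except that in the \on\ state
\begin{equation}\label{E:sde}
dX^\eps_t=(-\aon X^\eps_t+\beta)\,dt+\eps\,dW_t.
\end{equation}
Its switching times are denoted by $\tau_n,\sigma_n$ in place of $t_n,s_n$.

\subsection{Explicit formulas}\label{SS:formulas}
Let $b\triangleq\beta-\aon\xr>0$. Without noise, the time needed to rise from $x\le\xr$ to $\xr$ is
\[
\su(x)\triangleq\frac1{\aon}\log\frac{\beta-\aon x}{b}.
\]
An \off\ phase of duration $\theta\in[0,1]$ is thus followed by an \on\ phase of duration $g(\theta)\triangleq\su(\xr e^{-\aoff\theta})$. We have $g(0)=0$, and
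\begin{equation}\label{E:gprime}
g'(\theta)=\frac{\aoff\xr e^{-\aoff\theta}}{\beta-\aon\xr e^{-\aoff\theta}}
\end{equation}
is positive and decreasing. Set $\pi(u)\triangleq\lfloor u\rfloor+1-u\in(0,1]$ and $\Phi\triangleq\pi\circ g$.

\subsubsection{Deterministic switching system}
The durations $u_n\triangleq t_n-s_{n-1}$ and $\theta_n\triangleq s_n-t_n$ for $z^a$ satisfy
\[
u_1=\su(a),\qquad\theta_n=\pi(u_n),\qquad u_{n+1}=g(\theta_n).
\]
In particular $\theta_{n+1}=\Phi(\theta_n)$. The cycle lengths $k_n\triangleq u_n+\theta_n$ are positive integers not exceeding $M\triangleq\lfloor\su(0)\rfloor+1$. Note that
\begin{equation}\label{E:ceiling}
u_n\le g(1)\quad\text{for $n\ge2$},\qquad \xr e^{-\aoff}\le x^a(t)\le\xr\quad\text{for $t\ge M$}.
\end{equation}

\subsubsection{Stochastic switching system}
Let $U_n\triangleq\tau_n-\sigma_{n-1}$, $\Theta_n\triangleq\sigma_n-\tau_n$ and $K_n\triangleq U_n+\Theta_n$. We define the timing errors $\xi_n$ by
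\begin{equation}\label{E:chain}
U_1=\su(x_0)+\xi_1,\qquad\Theta_n=\pi(U_n),\qquad U_{n+1}=g(\Theta_n)+\xi_{n+1}.
\end{equation}
Let $Q(u,\cdot)$ be the law of the passage time of \eqref{E:sde} from $\su^{-1}(u)$ to $\xr$. Then $U_1$ has law $Q(\su(x_0),\cdot)$. By the strong Markov property, $U_{n+1}$ has conditional law $Q(g(\Theta_n),\cdot)$ given $U_1,\dots,U_n$.

\subsection{Chaotic regime}\label{SS:chaos}
The following is in force throughout.

\begin{assumption}\label{A:chaos}
The input voltage $\beta$ belongs to the interval
\[
\mathscr{B}\triangleq\Big(\aon\xr,\ \big(\aon+\tfrac12\aoff\big)\xr e^{-\aoff}\Big).
\]
\end{assumption}

By \eqref{E:gprime}, the upper bound says that $\mu\triangleq g'(1)>2$. Thus $\Phi$ is piecewise expanding, and no periodic orbit is stable. We also put $\bar\mu\triangleq g'(0)=\max g'$. As an example, take $\xr=1$, $\aon=0.05$, $\aoff=0.06$. The theorem of \cite{P} applies to this circuit for $0.11<\beta<1$, and Assumption \ref{A:chaos} holds for $0.05<\beta<0.075$. We make no claim about the voltages between the two regimes.

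We call $x_0$ {\it regular} if $z^{x_0}$ never switches off exactly at a clock instant, i.e., if $\theta_n<1$ for all $n$. Since $\Phi$ is finite-to-one, all but countably many $x_0$ are regular. Our questions are the following.
\begin{itemize}
\item For which horizons $\T_\eps$ is $Z^\eps$ close on $[0,\T_\eps]$ to {\it some} solution $z^a$?
\item On longer horizons, how well can $X^\eps$ alone be approximated by some $x^a$?
\end{itemize}

\section{Main Results}\label{S:Main}
We use the same Skorokhod metric as \cite{P}. For an increasing homeomorphism $\lambda$ of $[0,\T]$, let $\gamma_\T(\lambda)\triangleq\sup_{s<t}\big|\log\frac{\lambda(t)-\lambda(s)}{t-s}\big|$. With $|\cdot|$ the Euclidean norm, put
\[
d_{[0,\T]}(\mathsf z_1,\mathsf z_2)\triangleq\inf_\lambda\Big\{\gamma_\T(\lambda)\vee\sup_{0\le t\le\T}|\mathsf z_1(t)-\mathsf z_2(\lambda(t))|\Big\}.
\]
Given horizons $\T_\eps\in\BN$, the best errors for the full state and for the current are
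\[
D_\eps\triangleq\inf_{a\in(0,\xr)}d_{[0,\T_\eps]}(Z^\eps,z^a),\qquad
\Delta_\eps\triangleq\inf_{a\in(0,\xr)}\ \sup_{0\le t\le\T_\eps}|X^\eps_t-x^a(t)|.
\]

Throughout, $L\triangleq\log(1/\eps)$, $d_0\triangleq\log(1+1/M)$, and limits are taken as $\eps\searrow0$. Positive constants $C,c$ may change from line to line. They may depend on the circuit parameters, on $x_0$, and on the exponent $\nu$ below, and they are uniform for $\beta$ in compact subsets of $\mathscr B$. Estimates are asserted for all sufficiently small $\eps$, where the threshold need not be uniform in $\beta$.

\begin{theorem}[The horizon]\label{T:horizon}
Suppose Assumption \ref{A:chaos} holds.
\begin{enumerate}
\item[(a)] If $x_0$ is regular and $\eps\T_\eps\to0$, then $D_\eps\to0$ in probability, and $\BP\{\Delta_\eps\le C\eps\sqrt L\}\to1$.
\item[(b)] Let $x_0\in(0,\xr)$ be arbitrary. If $\limsup\eps\T_\eps>0$, then $\limsup\BP\{D_\eps\ge d_0\}>0$. If $\eps\T_\eps\to\infty$, then $\BP\{D_\eps\ge d_0\}\to1$.
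\end{enumerate}
\end{theorem}

\begin{theorem}[The logarithmic law]\label{T:log}
Fix $\aon,\aoff,\xr$ with $\mathscr B$ non-empty, $x_0\in(0,\xr)$ and $\nu\in(0,2)$. Suppose that $\eps\T_\eps\to\infty$ and $\log\T_\eps\le\eps^{-\nu}$.
\begin{enumerate}
\item[(a)] For Lebesgue almost every $\beta\in\mathscr B$,
\[
\BP\Big\{\frac1{L(\log L)^2}\le\Delta_\eps\le\frac{\log L}{L}\Big\}\to1.
\]
\item[(b)] For each compact interval $J\subset\mathscr B$ there is $C$ such that, for all $A\ge1$,
\[
\limsup_{\eps\searrow0}\int_J\BP\big\{L\Delta_\eps\notin[1/A,A]\big\}\,d\beta\le\frac CA.
\]
\item[(c)] For each $\beta$ in a dense subset of $\mathscr B$, there is $c_\beta>0$ such that $\BP\{\Delta_\eps\ge c_\beta\}\to1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) says that for a voltage drawn uniformly from $J$, the optimal error has the exact order $1/\log(1/\eps)$. Since $D_\eps$ and $\Delta_\eps$ are infima over the initial current, the lower bounds hold however that current is selected.
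\end{remark}

The mechanism is as follows. By \eqref{E:ceiling}, a noise-free \on\ phase after the first lasts at most $g(1)$. Roughly once in $1/\eps$ cycles, the noisy circuit overruns this limit by an amount of order $\eps$. It then follows the {\it border orbit}
\[
\vartheta_0\triangleq1,\qquad\vartheta_j\triangleq\Phi^j(1),
\]
on the side which no deterministic solution can occupy. The gap grows geometrically for about $L$ cycles, and can be closed only if the border orbit passes near $0$ or $1$ in the meantime. For a typical voltage, the closest such passage is at a distance of about $1/L$. Accordingly, we define
\[
r_N\triangleq\min_{1\le j\le N}\vartheta_j\wedge(1-\vartheta_j),\qquad R_N\triangleq\min\{\vartheta_j:0\le j\le N,\ j\text{ even}\}.
\]

The proof has four steps. We give path-wise estimates on a good event and on a bad event (Lemmas \ref{L:good} and \ref{L:bad}), and estimate the probabilities of these events (Proposition \ref{P:prob}). We then bound $\Delta_\eps$ from above on long horizons (Proposition \ref{P:upper}). Finally, we study $r_N$ and $R_N$ as functions of $\beta$ (Lemma \ref{L:param}).

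Let $\osc\triangleq\max_{0\le n<\T_\eps}\sup_{n\le t\le n+1}|W_t-W_n|$. By the reflection principle,
\begin{equation}\label{E:osc}
\BP\{\osc>w\}\le2\T_\eps e^{-w^2/2},\qquad w>0.
\end{equation}

\begin{lemma}\label{L:period}
Let $0\le n<\T_\eps$ be an integer, and let $x$ be the deterministic current on $[n,n+1]$ starting from any $x(n)\le\xr$. Then
\[
\sup_{n\le t\le n+1}|X^\eps_t-x(t)|\le C\big(|X^\eps_n-x(n)|+\eps\osc\big).
\]
\end{lemma}

The case $\eps=0$ shows that $x^a$ is continuous in $a$. So the infimum defining $\Delta_\eps$ may be taken over rational $a$, and $\Delta_\eps$ is jointly measurable in $\beta$ and the noise.

For $\eta\in(0,1/2)$, let $G^{\eps,\eta}$ be the event that for all $1\le n\le\T_\eps$,
\begin{equation}\label{E:good}
|\xi_n|\le2\bar\varsigma\eps\sqrt L\qquad\text{and}\qquad E_n\triangleq\sum_{j=1}^{\T_\eps-n}2^{-j}|\xi_{n+j}|<\eta\big(\Theta_n\wedge(1-\Theta_n)\big),
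\end{equation}
where $\bar\varsigma\triangleq1/(b\sqrt{2\aon})$. Put $m\triangleq\lceil2L\rceil$, and let $B^\eps$ be the event that for some $n\ge L^2$,
\begin{equation}\label{E:bad}
\sigma_{n+m}\le\T_\eps,\qquad\max_{0\le j\le m}|\xi_{n+j}|\le\eps L^2,\qquad U_n\ge g(1)+\eps+\sum_{j=1}^m2^{-j}|\xi_{n+j}|.
\end{equation}
Both events are determined by the sequence $(U_n)$.

\begin{lemma}\label{L:good}
On $G^{\eps,\eta}$, we have $\Delta_\eps\le C\eps(\sqrt L+\osc)$ and $D_\eps\le2\eta+C\eps(\sqrt L+\osc)$.
\end{lemma}

\begin{lemma}\label{L:bad}
On $B^\eps$, we have $D_\eps\ge d_0$. If $r_m\ge\sqrt\eps$, then also $\Delta_\eps\ge c\,r_m$ on $B^\eps$.
\end{lemma}

\begin{proposition}\label{P:prob}
If $x_0$ is regular and $\eps\T_\eps\to0$, then $\BP(G^{\eps,\eta})\to1$ for each $\eta$. For arbitrary $x_0$, we have $\limsup\BP(B^\eps)>0$ if $\limsup\eps\T_\eps>0$, and $\BP(B^\eps)\to1$ if $\eps\T_\eps\to\infty$.
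\end{proposition}

To prove this, we compare $(U_n)$ with a chain generated by random expanding maps. Let
\[
\varsigma(u)\triangleq\bar\varsigma\sqrt{1-e^{-2\aon u}}.
\]
Let $\varsigma_\eps$ agree with $\varsigma$ on $[\eps^{3/2},\infty)$ and be linear on $[0,\eps^{3/2}]$, with $\varsigma_\eps(0)=0$. Let $\zeta_1,\zeta_2,\dots$ be independent, each standard normal conditioned on $[-L,L]$. The {\it auxiliary chain} is defined by \eqref{E:chain} with
\[
\xi_1=\eps\,\varsigma_\eps(\su(x_0))\,\zeta_1,\qquad\xi_{n+1}=\eps\,\varsigma_\eps(g(\Theta_n))\,\zeta_{n+1}.
\]
We write $\tilde\BP$ for its law. For $H>1$, let $n_H$ be the first $n\ge L^2$ with $U_n\ge g(1)+H\eps$.

\begin{lemma}\label{L:density}
There is $\chi\in(0,1)$ such that under $\tilde\BP$, each $\Theta_n$ has a density $h_n\le C(1+\chi^n/\eps)$. Further, for each $H>1$ there is $c_H>0$ such that
\[
\limsup\tilde\BP\{n_H>t/\eps\}\le e^{-c_Ht}\qquad\text{for every $t>0$.}
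\]
\end{lemma}

\begin{lemma}\label{L:TV}
The total variation distance between the laws of $(U_n)_{n\le\eps^{-5/4}}$ under $\BP$ and under $\tilde\BP$ tends to zero.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:prob}]
The events considered below involve $\mathscr O(1/\eps)$ cycles, so by Lemma \ref{L:TV} we may work under $\tilde\BP$. There, $|\xi_n|\le\bar\varsigma\eps|\zeta_n|$.

Suppose $\eps\T_\eps\to0$. The first condition in \eqref{E:good} fails for some $n$ with probability at most $C\T_\eps\eps^2$. Next, $E_n\le\bar\varsigma\eps\sum_{j\ge1}2^{-j}|\zeta_{n+j}|$, and this bound is independent of $\Theta_n$ and has mean at most $\bar\varsigma\eps$. So the second condition fails at a given $n$ with probability at most
\[
2\|h_n\|_\infty\bar\varsigma\eps/\eta\le C(\eps+\chi^n)/\eta.
\]
If $x_0$ is regular, then for each fixed $n$ we have $\Theta_n\to\theta_n\in(0,1)$, where $\theta_n$ belongs to $z^{x_0}$, and so this probability tends to zero. Hence $\limsup(1-\tilde\BP(G^{\eps,\eta}))\le C\chi^{n_0}/\eta$ for every $n_0$, which proves the first claim.

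Now fix $H>1$ and $t>0$, and consider those $\eps$ for which $\eps\T_\eps\ge2(M+1)t$. Under $\tilde\BP$ we always have $|\xi_j|\le\eps L^2$ and $K_j\le M+1$. Thus, if $n_H\le t/\eps$, the first two conditions in \eqref{E:bad} hold with $n=n_H$. Since $n_H$ is a stopping time, Markov's inequality shows that the third holds with conditional probability at least $1-\bar\varsigma/(H-1)$. For $H>1+\bar\varsigma$, Lemma \ref{L:density} gives
\[
\BP(B^\eps)\ge\big(1-e^{-c_Ht}\big)\Big(1-\frac{\bar\varsigma}{H-1}\Big)-o(1).
\]
This proves the second claim. If $\eps\T_\eps\to\infty$, we let $t\to\infty$ and then $H\to\infty$.
\end{proof}

We turn to the upper bound on long horizons.

\begin{proposition}\label{P:upper}
Suppose that $r_N\ge N^{-2}$ for all large $N$, that $R_N\to0$, and that $\log\T_\eps\le\eps^{-\nu}$ with $\nu\in(0,2)$. Then $\BP\{\Delta_\eps\le CR_{\lfloor cL\rfloor}\}\to1$.
\end{proposition}

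This rests on a quantitative form of the argument of \cite{CKY}. Let $F:[0,\infty)\to[0,\infty)$ be continuous, decreasing on $[0,\tp]$ and increasing on $[\tp,\infty)$, with $\tp>0$ and $F(\tp)=0$. Suppose that on each of the two branches $F$ is $C^1$, $\log|F'|$ is Lipschitz, and $1<S_-\le|F'|\le S_+$. Suppose also that $\tp_j\triangleq F^j(0)\ne\tp$ for all $j\ge0$. Call $j$ {\it facing} if $(F^j)'(0)(\tp-\tp_j)>0$; this means that $F^j$ maps a short interval $[0,\eta]$ to an interval pointing from $\tp_j$ towards $\tp$. Put
\[
\varrho_N\triangleq\min\{|\tp_j-\tp|:0\le j\le N,\ j\text{ facing}\}.
\]

\begin{lemma}\label{L:shadow}
There are $C_*$, depending only on $S_\pm$, and $\varrho_*>0$, depending on $F$, with the following property. Suppose $\varrho_N\le\varrho_*$ and $\delta\le\varrho_NS_+^{-N}/C_*$. If $V_0,\dots,V_\T\ge0$ satisfy $|V_{k+1}-F(V_k)|\le\delta$ for $k<\T$, then there is $v\ge0$ with $|F^k(v)-V_k|\le C_*\varrho_N$ for $0\le k\le\T$.
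\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:upper}]
In the coordinate $u=\su(x)$, the deterministic map from one clock instant to the next is
\[
u\mapsto g(1-u)\quad(0\le u\le1),\qquad u\mapsto u-1\quad(u\ge1).
\]
Let $F$ be this map in the coordinate $\mathsf v=1-e^{-\kappa u}\in[0,1)$, where $\kappa\triangleq(\log2)/(1+g(1))$. Its right branch is affine with slope $e^\kappa$, and we extend it affinely to infinity. On the left branch, $|F'|\ge2e^{-\kappa g(1)}=e^\kappa$. So we may take $S_-=e^\kappa$, with $\tp$ corresponding to $u=1$.

In the coordinate $u$, the orbit of $0=1-\vartheta_0$ goes from $1-\vartheta_{j-1}$ to $1-\vartheta_j$ in at least one and at most $M$ steps. Only the first of these steps uses the decreasing branch, and each lands on a point $i-\vartheta_j$ with $i\in\BN$. Since every $r_N$ is positive, the orbit avoids $u=1$. Moreover, the visit to $1-\vartheta_j$ is facing when $j$ is even. Hence $F$ satisfies the hypotheses above, and
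\begin{equation}\label{E:rho}
c\,r_N\le\varrho_N\le CR_{\lfloor N/M\rfloor}.
\end{equation}

Let $V_k$ be the $\mathsf v$-coordinate of $X^\eps_k$. This coordinate is a Lipschitz function of $x\le\xr$, so Lemma \ref{L:period} gives $|V_{k+1}-F(V_k)|\le C\eps\osc$. Put $p\triangleq(2-\nu)/4$. By \eqref{E:osc}, with probability tending to one we have $\osc\le2\eps^{-\nu/2}$, and hence $C\eps\osc\le\delta\triangleq\eps^p$.

Take $N\triangleq\lfloor pL/(2\log S_+)\rfloor$. Then $S_+^{-N}\ge\eps^{p/2}$, while $cN^{-2}\le\varrho_N\to0$ by \eqref{E:rho}. So Lemma \ref{L:shadow} applies. The resulting point $v$ is close to $V_0$, and therefore corresponds to some $a\in(0,\xr)$. Its orbit stays in the image of $[0,\xr]$, near which the inverse change of coordinates is Lipschitz. Thus $|X^\eps_k-x^a(k)|\le C\varrho_N$ for all integers $k\le\T_\eps$. Lemma \ref{L:period} extends this to all $t\le\T_\eps$, and \eqref{E:rho} completes the proof.
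\end{proof}

The last ingredient concerns the dependence on the voltage. Here $|\cdot|$ also denotes Lebesgue measure.

\begin{lemma}\label{L:param}
Let $J\subset\mathscr B$ be a compact interval of positive length. For $N\ge1$ and $0<r\le1$,
\begin{equation}\label{E:param}
|\{\beta\in J:r_N\le r\}|\le CNr,\qquad|\{\beta\in J:R_N>r\}|\le Ce^{-cNr}.
\end{equation}
Moreover, $\inf_Nr_N>0$ for some $\beta\in J$.
\end{lemma}

We can now prove the theorems.

\begin{proof}[Proof of Theorem \ref{T:horizon}]
If $\eps\T_\eps\to0$, then $\BP\{\osc\le2\sqrt L\}\to1$ by \eqref{E:osc}. Part (a) follows from Lemma \ref{L:good} and Proposition \ref{P:prob}, since $\eta$ is arbitrary. Part (b) follows from Lemma \ref{L:bad} and Proposition \ref{P:prob}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:log}]
Take $N=2^k$ in \eqref{E:param}, with $r=2^{-k}k^{-3/2}$ in the first estimate and $r=2^{-k}k^{1/2}$ in the second. By the Borel--Cantelli lemma and monotonicity in $N$, almost every $\beta\in\mathscr B$ satisfies
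\begin{equation}\label{E:typical}
r_N\ge\frac c{N(\log N)^{3/2}},\qquad R_N\le\frac{C(\log N)^{1/2}}N\qquad\text{for all large $N$.}
\end{equation}
For such $\beta$, Lemma \ref{L:bad} and Propositions \ref{P:prob} and \ref{P:upper} give
\begin{equation}\label{E:sandwich}
\BP\big\{c\,r_m\le\Delta_\eps\le CR_{\lfloor cL\rfloor}\big\}\to1.
\end{equation}
Since $m=\lceil2L\rceil$, part (a) follows from \eqref{E:typical}.

The constants in \eqref{E:sandwich} are uniform on $J$. By dominated convergence and \eqref{E:param}, the upper limit in (b) is at most
\[
\limsup\Big(\big|\{\beta\in J:c\,r_m<1/(AL)\}\big|+\big|\{\beta\in J:CR_{\lfloor cL\rfloor}>A/L\}\big|\Big)\le\frac CA+Ce^{-cA},
\]
which proves (b). Finally, the voltages with $\inf_Nr_N>0$ are dense by Lemma \ref{L:param}. For these, (c) follows from Lemma \ref{L:bad} and Proposition \ref{P:prob}.
\end{proof}

\section{Proofs of Lemmas}\label{S:Proofs}

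\begin{proof}[Proof of Lemma \ref{L:period}]
Let $\delta\triangleq|X^\eps_n-x(n)|+\eps\osc$. While both circuits are \on,
\[
X^\eps_t-x(t)=e^{-\aon(t-n)}(X^\eps_n-x(n))+\eps\int_n^te^{-\aon(t-s)}\,dW_s,
\]
and integration by parts bounds this by $2\delta$ in modulus. So when the first circuit switches off (possibly at time $n$), the other current is within $2\delta$ of $\xr$.

As long as the second circuit stays \on, its drift is at least $b$, and the noise changes its current by at most $2\eps\osc$ before time $n+1$. Therefore, within $[n,n+1]$, it stays \on\ for a further time of at most $4\delta/b$, during which its current is within $4\delta$ of $\xr$. In the same time the first current falls by at most $4\aoff\xr\delta/b$. Once both circuits are \off, the difference decreases.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:good}]
We construct deterministic \off\ durations backwards, starting with $\theta_{\T_\eps}\triangleq\Theta_{\T_\eps}$. Suppose $|\theta_{n+1}-\Theta_{n+1}|\le E_{n+1}$. By \eqref{E:chain},
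\[
|K_{n+1}-\theta_{n+1}-g(\Theta_n)|\le|\xi_{n+1}|+E_{n+1}=2E_n.
\]
Since $g'>2$ and $[\Theta_n-E_n,\Theta_n+E_n]\subset(0,1)$, this interval contains a point $\theta_n$ with $g(\theta_n)=K_{n+1}-\theta_{n+1}$.

All $E_n$ are at most $C\eps\sqrt L$. In particular $K_1-\theta_1=\su(a)$ for some $a\in(0,\xr)$ with $|a-x_0|\le C\eps\sqrt L$. The first $\T_\eps$ cycles of $z^a$ have lengths $K_n$ and \off\ durations $\theta_n$, and they cover $[0,\T_\eps)$. At the start of each of them, $|X^\eps-x^a|\le C\eps\sqrt L$. Applying Lemma \ref{L:period} at most $M$ times in each cycle, we get
\[
\sup_{t\le\T_\eps}|X^\eps_t-x^a(t)|\le C\eps(\sqrt L+\osc).
\]

The times $\tau_n$ and $t_n$ lie strictly between the same two consecutive integers. Let $\lambda$ fix the integers, send each $\tau_n<\T_\eps$ to $t_n$, and be linear in between. Its slopes are $1$, $\theta_n/\Theta_n$ and $(1-\theta_n)/(1-\Theta_n)$, all of which lie in $[1-\eta,1+\eta]$ by \eqref{E:good}. Hence $\gamma_{\T_\eps}(\lambda)\le2\eta$. Also $y^a(\lambda(t))=Y^\eps_t$ and $|\lambda(t)-t|\le\max_nE_n$. As $x^a$ is Lipschitz in time, the bound on $D_\eps$ follows.
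\end{proof}

\begin{proof}[Proof of Lemma \ref{L:bad}]
Let $n$ be as in \eqref{E:bad}, and suppose that $d_{[0,\T_\eps]}(Z^\eps,z^a)<d_0$. Since $d_0<1$, there is $\lambda$ with $\gamma_{\T_\eps}(\lambda)<d_0$ and $y^a\circ\lambda=Y^\eps$. For $j\le n+m$ we then have $\lambda(\sigma_j)=s_j$, and so $|\log(k_j/K_j)|<\log(1+1/M)$. As $k_j\le M$ and $K_j$ are integers, $k_j=K_j$.

It follows that $e_j\triangleq|\theta_j-\Theta_j|=|u_j-U_j|$ for $j\le n+m$. For $j<n+m$,
\[
2e_j\le|g(\theta_j)-g(\Theta_j)|\le e_{j+1}+|\xi_{j+1}|.
\]
Together with \eqref{E:ceiling}, this gives
\[
U_n-g(1)\le e_n\le2^{-m}+\sum_{j=1}^m2^{-j}|\xi_{n+j}|.
\]
This contradicts \eqref{E:bad}, because $2^{-m}<\eps$. Hence $D_\eps\ge d_0$.

For the second claim, write $r=r_m\ge\sqrt\eps$, and suppose that for some $a$,
\begin{equation}\label{E:tooclose}
\sup_{t\le\T_\eps}|X^\eps_t-x^a(t)|\le\aoff\xr e^{-\aoff}\,\frac r{4\bar\mu}.
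\end{equation}
If the two currents at some time are $\xr e^{-\aoff p}$ and $\xr e^{-\aoff q}$ with $p,q\in[0,1]$, then \eqref{E:tooclose} implies $|p-q|\le r/(4\bar\mu)$.

Let $q_j\triangleq\Theta_{n-1+j}$. Since $\sigma_{n-1}\ge L^2-1\ge M$, by \eqref{E:ceiling} we can write $x^a(\sigma_{n-1})=\xr e^{-\aoff p_0}$ with $p_0\in[0,1]$. From $g(q_0)=U_n-\xi_n\ge g(1)-\eps L^2$ we get $1-q_0\le\eps L^2$. So both $p_0$ and $q_0$ are within $r/(2\bar\mu)$ of $\vartheta_0=1$. In particular $p_0>0$, so the deterministic circuit is \on\ at time $\sigma_{n-1}$, and its subsequent \off\ durations are $p_j\triangleq\Phi^j(p_0)$. Put
\[
P_j\triangleq(-1)^j(\vartheta_j-p_j),\qquad Q_j\triangleq(-1)^j(q_j-\vartheta_j),
\]
and note that $P_0\ge0$. We claim that for $1\le j\le m$, the \off\ phase of duration $p_j$ ends at time $\sigma_{n-1+j}$, and
\begin{equation}\label{E:opposite}
P_j\ge0,\qquad 2^{1-j}Q_j\ge U_n-g(1)-\sum_{i=1}^{j-1}2^{-i}|\xi_{n+i}|\ge\eps,\qquad P_j+Q_j\le\frac r{4\bar\mu}.
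\end{equation}

We argue by induction. At step $j$, we know that $p_{j-1}$ and $q_{j-1}$ are within $r/(2\bar\mu)$ of $\vartheta_{j-1}$. So $g(p_{j-1})$ and $g(q_{j-1})+\xi_{n-1+j}$ are within $r/2+\eps L^2<r$ of $g(\vartheta_{j-1})$. The latter is at distance at least $r$ from the integers, so all three numbers have the same integer part. Hence the two circuits finish their cycles at the same clock instant, and $|p_j-q_j|\le r/(4\bar\mu)$ by \eqref{E:tooclose}. This is the last inequality in \eqref{E:opposite}.

Equality of the integer parts also gives $Q_1=U_n-g(1)$ and, by the mean value theorem,
\[
P_j\ge2P_{j-1}\quad(j\ge1),\qquad Q_j\ge2Q_{j-1}-|\xi_{n-1+j}|\quad(j\ge2).
\]
With \eqref{E:bad}, these yield the other inequalities in \eqref{E:opposite}, and the claim follows.

Taking $j=m$ gives $2^{m-1}\eps\le1$, which is false for small $\eps$. So \eqref{E:tooclose} fails for every $a$.
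\end{proof}

For the next proof we need some notation. Under $\tilde\BP$ we have $\Theta_{n+1}=\pi(g_{\zeta_{n+1}}(\Theta_n))$, where $g_\zeta\triangleq g+\eps\zeta\,\varsigma_\eps\circ g$ and $g_\zeta(0)=0$. The function $\varsigma_\eps$ is increasing and concave, and $\varsigma_\eps'\le C\eps^{-3/4}$. Writing $\Var$ for variation on $(0,1)$, we therefore have
\begin{equation}\label{E:close}
\sup|1/g_\zeta'-1/g'|+\Var(1/g_\zeta'-1/g')\le CL\eps^{1/4},\qquad|\zeta|\le L.
\end{equation}
In particular $\mu'\le g_\zeta'\le2\bar\mu$ for a fixed $\mu'>2$. The map $\pi\circ g_\zeta$ carries a density $h$ on $(0,1)$ to
\[
\mathscr L_\zeta h(\theta)\triangleq\sum_{k\ge1}\frac h{g_\zeta'}\big(g_\zeta^{-1}(k-\theta)\big)\,1_{\{k-\theta<g_\zeta(1)\}}.
\]
We let $\mathscr L$ be the average of $\mathscr L_\zeta$ over the law of $\zeta_1$.

\begin{proof}[Proof of Lemma \ref{L:density}]
Let $h\ge0$ have bounded variation, and put $\phi\triangleq h/g_\zeta'$. Since $g_\zeta(0)=0$, at most one branch of $\pi\circ g_\zeta$ fails to be onto. Hence
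\[
\Var\mathscr L_\zeta h\le\Var\phi+\sup\phi\le2\Var\phi+\textstyle\int\phi.
\]
By \eqref{E:close} and the smoothness of $g$, we have $\Var\phi\le(1/\mu+o(1))\Var h+C\int h$. Fixing $\chi\in(2/\mu,1)$ and iterating, we find a constant $C_1$ such that
\begin{equation}\label{E:LY}
\Var(\mathscr L_{\zeta_n}\cdots\mathscr L_{\zeta_1}h)\le\chi^n\Var h+C_1\textstyle\int h.
\end{equation}
The same bound holds for $\mathscr L^nh$. Since $\Var h_1\le C/\eps$ and $h_n=\mathscr L^{n-1}h_1$, the bound on $h_n$ follows.

Let $\mathscr C$ be the set of $h\ge0$ with $\Var h\le A\int h$, where $A\triangleq6C_1+6$. We claim that there are $\ell\in\BN$ and $c>0$, independent of $\eps$, such that
\begin{equation}\label{E:cone}
\mathscr L^\ell h\ge c\textstyle\int h,\qquad\Var\mathscr L^\ell h\le(C_1+1)\int h\qquad\text{for $h\in\mathscr C$.}
\end{equation}
The second bound holds for all large $\ell$ by \eqref{E:LY}. For the first, divide $(0,1)$ into $\lceil2A\rceil$ equal intervals. On at least one of them, $h\ge\frac12\int h$.

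Now let $I\subset(0,1)$ be an open interval. If $g_\zeta(I)$ contains two integers, as it does when $I=(0,1)$, then $\pi(g_\zeta(I))\supset(0,1)$. Otherwise $\pi(g_\zeta(I))$ contains an interval of length $\mu'|I|/2$. Since $\mu'>2$, for large $\ell$ every composition of $\ell$ of these maps sends the chosen interval over $(0,1)$. Thus $\mathscr L^\ell h\ge\frac12(2\bar\mu)^{-\ell}\int h$, proving \eqref{E:cone}.

Start from $h\in\mathscr C$, take $\ell+1$ steps, and discard those paths whose last \on\ duration is at least $g(1)+H\eps$. The remaining density $\hat h$ is the average over $\zeta$ of
\[
\mathscr L_\zeta\big(1_{(0,1)\setminus I_\zeta}\,\mathscr L^\ell h\big),\qquad I_\zeta\triangleq\{\theta:g_\zeta(\theta)\ge g(1)+H\eps\}.
\]
The set $I_\zeta$ is empty or is an interval ending at $1$, and $|I_\zeta|\le C\eps L$. It contains $(1-\eps,1)$ when $\zeta\ge(H+\bar\mu)/\varsigma(1)$, an event whose probability is bounded below as $\eps\searrow0$. Since $\sup\mathscr L^\ell h\le(C_1+2)\int h$, we deduce from \eqref{E:LY} and \eqref{E:cone} that for some $c_H'>0$,
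\[
\textstyle\frac12\int h\le\int\hat h\le(1-c_H'\eps)\int h,\qquad\Var\hat h\le(3C_1+3)\int h.
\]
Thus $\hat h\in\mathscr C$, and the procedure can be repeated. As $h_{\lceil L^2\rceil}\in\mathscr C$ by \eqref{E:LY}, we obtain
\[
\tilde\BP\{n_H>\lceil L^2\rceil+k(\ell+1)\}\le(1-c_H'\eps)^k,\qquad k\ge1.
\]
This proves the lemma with $c_H\triangleq c_H'/(\ell+1)$.
\end{proof}

To prove Lemma \ref{L:TV}, we use the following classical fact \cite{Fer,Dur}. Let $f$ be a smooth function on $[0,\infty)$ with $f(0)>0$, and let $\varphi_s$ be the $\mathscr N(0,s)$ density. The first time at which a standard Brownian motion meets $f$ has a density $\mathsf p$ on $(0,\infty)$, which satisfies
\begin{multline}\label{E:Durbin}
\mathsf p(s)=\Big(\frac{f(s)}s-f'(s)\Big)\varphi_s(f(s))\\-\int_0^s\Big(\frac{f(s)-f(r)}{s-r}-f'(s)\Big)\varphi_{s-r}(f(s)-f(r))\,\mathsf p(r)\,dr.
\end{multline}

\begin{proof}[Proof of Lemma \ref{L:TV}]
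Let $\tilde Q(u,\cdot)$ be the law of $u+\eps\varsigma_\eps(u)\zeta_1$. We first compare $Q(u,\cdot)$ with $\tilde Q(u,\cdot)$, uniformly for $\eps^{3/2}\le u\le M$.

The solution of \eqref{E:sde} from $\su^{-1}(u)$ equals $\xr$ at time $t$ precisely when
\[
\int_0^te^{\aon r}\,dW_r=\frac b{\aon\eps}\big(e^{\aon u}-e^{\aon t}\big).
\]
The left side is a Brownian motion in the time $s(t)\triangleq(e^{2\aon t}-1)/(2\aon)$. In this time, we are thus concerned with the decreasing boundary
\[
f(s)\triangleq\frac b{\aon\eps}\Big(e^{\aon u}-\sqrt{1+2\aon s}\Big).
\]
On $[0,s(M+1)]$ we have $|f'|\ge c/\eps$ and $|f''|\le C/\eps$. So the kernel multiplying $\mathsf p(r)$ in \eqref{E:Durbin} has modulus at most $C\eps^{-1}(s-r)^{1/2}e^{-c(s-r)/\eps^2}$, whose integral in $s$ is $\mathscr O(\eps^2)$. Hence, in $L^1(0,M+1)$, the density of $Q(u,\cdot)$ is within $C\eps^2$ of
\[
\psi(t)\triangleq s'(t)\Big(\frac{f(s(t))}{s(t)}-f'(s(t))\Big)\varphi_{s(t)}\big(f(s(t))\big).
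\]

Consider the window $[t_-,t_+]$ of times $t=u+\eps\varsigma(u)\zeta$ with $|\zeta|\le L$, and put $w\triangleq\eps L/\sqrt u\le\eps^{1/4}L$. In the window $|t-u|\le Cwu$. Using $\varsigma(u)=e^{-\aon u}\sqrt{s(u)}/b$, we find
\begin{gather*}
s(t)=s(u)(1+\mathscr O(w)),\qquad f(s(t))=-\sqrt{s(u)}\,\zeta\,(1+\mathscr O(w)),\\
s'(t)\Big(\frac{f(s(t))}{s(t)}-f'(s(t))\Big)=\frac{be^{\aon u}}\eps(1+\mathscr O(w)).
\end{gather*}
Consequently,
\begin{equation}\label{E:local}
\psi(t)=\frac{\varphi_1(\zeta)}{\eps\varsigma(u)}\big(1+\mathscr O(L^2w)\big).
\end{equation}

Passage before $t_-$ requires the Brownian motion to reach $f(s(t_-))\ge\frac L2\sqrt{s(t_-)}$ by time $s(t_-)$. Passage after $t_+$ requires it to be below $f(s(t_+))\le-\frac L2\sqrt{s(t_+)}$ at time $s(t_+)$. Each event has probability at most $e^{-L^2/8}\le\eps^2$. So $\psi$ has mass $1+\mathscr O(\eps^2)$ on the window. Let $Q^*(u,\cdot)$ be the probability measure on the window with density proportional to $\psi$. Then
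\begin{equation}\label{E:onestep}
\|Q(u,\cdot)-Q^*(u,\cdot)\|_{\mathrm{TV}}\le C\eps^2,\qquad\mathrm{KL}\big(\tilde Q(u,\cdot)\,\|\,Q^*(u,\cdot)\big)\le\frac{CL^6\eps^2}u.
\end{equation}
The second bound follows from \eqref{E:local}, since relative entropy is at most the chi-squared divergence. For $u<\eps^{3/2}$, set $Q^*(u,\cdot)\triangleq\tilde Q(u,\cdot)$.

Let $N\triangleq\lfloor\eps^{-5/4}\rfloor$, and let $\BP^*$ be the law of $(U_n)_{n\le N}$ when $Q$ is replaced by $Q^*$. Regard $\BP$ and $\tilde\BP$ also as laws of this vector. Lemma \ref{L:density} gives $\sum_{n\le N}\|h_n\|_\infty\le CN$. By the chain rule for relative entropy and \eqref{E:onestep},
\[
\mathrm{KL}(\tilde\BP\,\|\,\BP^*)\le CL^6\eps^2\Big(1+\sum_{n<N}\|h_n\|_\infty\int_{\eps^{3/2}}^M\frac{du}u\Big)\le CL^7\eps^{3/4}.
\]
So $\|\tilde\BP-\BP^*\|_{\mathrm{TV}}\to0$ by Pinsker's inequality.

The event that $g(\Theta_n)<\eps^{3/2}$ for some $n<N$ has $\tilde\BP$-probability at most $CN\eps^{3/2}\to0$, and hence has $\BP^*$-probability $o(1)$. Until it occurs, \eqref{E:onestep} lets us couple the $Q$-chain and the $Q^*$-chain with failure probability at most $C\eps^2$ per step. Thus $\|\BP-\BP^*\|_{\mathrm{TV}}\le CN\eps^2+o(1)\to0$.
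\end{proof}

\begin{proof}[Proof of Lemma \ref{L:shadow}]
Write $\varrho=\varrho_N$, let $n\le N$ be a facing index attaining this minimum, and put $A\triangleq4(S_++3)$. Since no $\tp_j$ equals $\tp$, we can make $n$ as large as we wish by taking $\varrho_*$ small.

Let $[0,\eta_*]$ be the largest interval starting at $0$ on which $F^n$ is monotone. Then $F^j(\eta_*)=\tp$ for some $j<n$. This $j$ is facing, so $F^j[0,\eta_*]$ has length at least $\varrho$. Also $F^n(\eta_*)=\tp_{n-j-1}$. Therefore
\[
|F^n[0,\eta_*]|\ge S_-^{n-j}\varrho\ \vee\ \big(|\tp_{n-j-1}-\tp|-\varrho\big).
\]
The first term is at least $A\varrho$ except for finitely many values of $n-j$. For those values the second term is at least $A\varrho$, if $\varrho_*$ is small. We may thus define $\eta\le\eta_*/2$ by $|F^n[0,2\eta]|=A\varrho$.

For $j<n$, the interval $F^j[0,2\eta]$ lies in one branch and has length at most $S_-^{j-n}A\varrho$. So, for small $\varrho_*$, the function $|(F^n)'|$ varies by a factor of at most $2$ on $[0,2\eta]$. It follows that
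\begin{equation}\label{E:half}
|F^n(I)|\ge(S_++3)\varrho\qquad\text{for each interval $I\subset[0,2\eta]$ of length $\eta$.}
\end{equation}
Also $A\varrho S_+^{-n}\le2\eta\le A\varrho S_-^{-n}$. By taking $\varrho_*$ small and $C_*\ge A+1$ large, we can ensure that
\begin{equation}\label{E:sizes}
\eta\le\varrho,\qquad\delta\le(S_--1)\eta,\qquad\delta(1+S_++\dots+S_+^n)\le\varrho.
\end{equation}

Extend $(V_k)$ beyond $\T$ by iterating $F$, and let $I_k\triangleq[V_k-\eta,V_k+\eta]\cap[0,\infty)$. We distinguish two cases.

Suppose $V_k\ge\eta$. The half of $I_k$ pointing away from $\tp$ is mapped over $[F(V_k),F(V_k)+S_-\eta]$. The other half is mapped over $[0,F(V_k)]$ if it contains $\tp$, and over $[F(V_k)-S_-\eta,F(V_k)]$ otherwise. By \eqref{E:sizes},
\begin{equation}\label{E:short}
F(I_k)\supset I_{k+1}.
\end{equation}

Suppose instead that $V_k<\eta$, so that $I_k=[0,V_k+\eta]\subset[0,2\eta]$. Put $p\triangleq F^n(V_k)$ and $q\triangleq F^n(V_k+\eta)$. By \eqref{E:half}, $|q-p|\ge(S_++3)\varrho$. The interval $F^n(I_k)$ runs from $\tp_n$ through $p$ to $q$, and it contains $\tp$ because $n$ is facing.

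If $p$ lies between $\tp$ and $q$, then $F(q)-F(p)\ge|q-p|\ge2\varrho$. Otherwise $p$ lies between $\tp_n$ and $\tp$, so that $F(p)\le S_+\varrho$ and $F(q)\ge(S_++2)\varrho$. Either way, $F^{n+1}(I_k)\supset[0,F(p)+2\varrho]$. By \eqref{E:sizes}, $|V_{k+j}-F^j(V_k)|\le\varrho$ for $j\le n+1$. Hence
\begin{equation}\label{E:long}
F^{n+1}(I_k)\supset I_{k+n+1},
\end{equation}
and for $0\le j\le n$, every point of $F^j(I_k)$ is within $(A+1)\varrho$ of $V_{k+j}$.

Starting from $k=0$, advance by \eqref{E:short} or \eqref{E:long}, as appropriate, until the index exceeds $\T$. Pulling back a point of the last interval through these inclusions gives the required $v\in I_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:param}]
In this proof a dot denotes $d/d\beta$, and $\mu>2$ stands for the minimum of $g'(1)$ over $J$. Put $\mathsf a(\theta)\triangleq-\partial_\beta g(\theta)$. By \eqref{E:gprime}, $\partial_\beta g'<0$. So $0\le\mathsf a(\theta)\le\mathsf a(1)$, and $\mathsf a(1)$ is bounded away from zero on $J$.

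A {\it cell of order $n$} is an open interval $\omega\subset J$ on which $\vartheta_1,\dots,\vartheta_n$ are smooth with values in $(0,1)$. It is {\it full} if $\vartheta_n(\omega)=(0,1)$. On a cell,
\[
\dot\vartheta_1=\mathsf a(1),\qquad\dot\vartheta_{j+1}=-g'(\vartheta_j)\dot\vartheta_j+\mathsf a(\vartheta_j).
\]
By induction $|\dot\vartheta_j|\ge(\mu-1)^{j-1}\mathsf a(1)$, and
\begin{equation}\label{E:ratio}
\mu-1\le|\dot\vartheta_{j+1}/\dot\vartheta_j|\le C,\qquad\big|\,|\dot\vartheta_{j+1}/\dot\vartheta_j|-g'(\vartheta_j)\big|\le(\mu-1)^{1-j}.
\end{equation}

The same computation shows that $\beta\mapsto g(\vartheta_n)$ is strictly monotone on a cell of order $n$. Deleting the finitely many points where it is an integer splits the cell into {\it children}. These are cells of order $n+1$, and all but at most two of them are full. In particular, for each $n$, the interval $J$ is, up to a finite set, a finite union of cells of order $n$.

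On a cell $\omega$ of order $n$, \eqref{E:ratio} gives $|\vartheta_j(\omega)|\le(\mu-1)^{j-n}$ and $|\omega|\le C(\mu-1)^{-n}$. So the oscillations on $\omega$ of the functions $\log|\dot\vartheta_{j+1}/\dot\vartheta_j|$, $j<n$, have a bounded sum. Thus
\begin{equation}\label{E:distortion}
\sup_\omega|\dot\vartheta_n|\le C\inf_\omega|\dot\vartheta_n|.
\end{equation}
Define the weight $w(\omega)\triangleq1/\inf_\omega|\dot\vartheta_n|$. For every interval $I$,
\begin{equation}\label{E:weight}
|\{\beta\in\omega:\vartheta_n\in I\}|\le w(\omega)|I|,
\end{equation}
and in particular $|\omega|\le w(\omega)$. If $\omega$ is full, then \eqref{E:distortion} gives $w(\omega)\le C|\omega|$ and $|\{\beta\in\omega:\vartheta_n\le r\}|\ge cr|\omega|$.

Fix $\mu'\in(2,\mu)$ and $n_0$ such that the ratio in \eqref{E:ratio} is at least $\mu'$ for $j\ge n_0$. For a finite family $\mathscr F$ of disjoint cells of one order $n\ge n_0$, let $|\mathscr F|$ be its total length, $w(\mathscr F)$ its total weight, and $\mathscr F_\ell$ the family of its descendants after $\ell$ generations. The non-full children of $\omega$ have total weight at most $(2/\mu')w(\omega)$, and the full ones at most $C|\omega|$. Iterating, we find a constant $C_2$ with
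\begin{equation}\label{E:growth}
w(\mathscr F_\ell)\le(2/\mu')^\ell w(\mathscr F)+C_2|\mathscr F|.
\end{equation}
Apply this to a family which covers $J$ up to a finite set. With \eqref{E:weight}, we get $|\{\beta\in J:\vartheta_n\in I\}|\le C|I|$ for $n\ge n_0$. The same holds for $1\le n<n_0$ directly by \eqref{E:weight}. A union bound gives the first estimate in \eqref{E:param}.

For the second estimate, let $A\triangleq2C_2+2$, and fix an even $\ell$ with $(2/\mu')^\ell A\le1/2$. Suppose $\mathscr F$ has even order $n\ge n_0$ and satisfies $w(\mathscr F)\le A|\mathscr F|$. The members of $\mathscr F_\ell$ obtained by choosing a non-full child $\ell$ times in a row have total length at most $(2/\mu')^\ell w(\mathscr F)\le|\mathscr F|/2$.

On the other hand, a full cell $\omega$ of order $j\ge n_0$ has a full child, since $g(\vartheta_j)$ sweeps out an interval of length greater than $2$ on $\omega$. By \eqref{E:ratio} and \eqref{E:distortion}, this child has length at least $c|\omega|$. As $\ell$ is fixed, the full members of $\mathscr F_\ell$ therefore have total length at least $c|\mathscr F|$.

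Let $r\le1/A$, and delete from each member of $\mathscr F_\ell$ the part where $\vartheta_{n+\ell}\le r$. By monotonicity, what remains of each member is empty or is a cell of no larger weight. Call the new family $\mathscr G$. By \eqref{E:growth}, $w(\mathscr F_\ell)\le A|\mathscr F|/2$. By \eqref{E:weight}, the deleted length is at most $|\mathscr F|/2$, while the full cells contribute at least $cr|\mathscr F|$ to it. Hence
\[
w(\mathscr G)\le A|\mathscr G|,\qquad|\mathscr G|\le(1-cr)|\mathscr F|,
\]
and we can repeat the procedure with $\mathscr G$.

By \eqref{E:growth}, we may start from a family covering $J$ up to a finite set, of a large even order independent of $r$. Apart from finitely many points, the voltages with $R_N>r$ survive all deletions made at orders up to $N$. This proves the second estimate in \eqref{E:param} for $r\le1/A$, and decreasing $c$ extends it to $r\le1$.

Finally, we have seen that $J$ contains a full cell $\omega$, say of order $n$. The equation $g(\theta)+\theta=1$ defines a fixed point $\theta^*(\beta)$ of $\Phi$, which is continuous in $\beta$ and bounded away from $0$ and $1$ on $J$. By the intermediate value theorem, $\vartheta_n=\theta^*$ at some $\beta\in\omega$. For this voltage the sequence $(\vartheta_j)_{j\ge1}$ takes finitely many values, all in $(0,1)$. Hence $\inf_Nr_N>0$.
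\end{proof}

\end{document}
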